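# No Analytic Sensor Array Avoids False Likelihood Maxima for Many Planar Radiation Sources with Unknown Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** One radiation source of unknown intensity inside the convex hull of $N+1$ sensors can be localized by climbing the Poisson likelihood. We show that no sensor design extends this guarantee to many sources in the plane. There is an absolute constant $K_0$ such that the following holds for every $K\ge K_0$, every finite array with positive real-analytic responses, and every open planar region. Either two different configurations of $K$ sources give identical mean counts, or there is an open set of configurations whose noise-free $K$-source likelihood has a false local maximum. For the attenuated inverse-square law in $\mathbb R^N$, $N\in\{2,3\}$, five sources suffice for almost every array. With $K\ge5$ and at least $K(N+1)$ sensors, such an array has configurations with $2^{\lfloor K/5\rfloor}-1$ false local maxima. The configurations we construct contain tight clusters of sources of very unequal intensities.

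## I. Introduction

Earlier work has settled the localization of one radioactive source by a minimal array. With $N+1$ sensors in $\mathbb R^N$, there are no false stationary points in the open convex hull of the sensors when the source lies there and its intensity is known [2]. Baidoo-Williams [1] extended this to the likelihood with unknown intensity, so that no good initial estimate is needed.

A survey may well encounter several sources. Practical methods then maximize the same likelihood over all positions and intensities, and their output can depend on the initialization [3]. One may hope to restore the guarantee of [1] by adding sensors, placing them well, or collimating them. In the plane, with many sources, we prove that this cannot be done.

Known results do not decide the question. Identifiability of two planar sources from arrival times is studied in [4]. Gaussian mixtures with fixed equal weights have false maxima [5]. However, freeing the weights, which corresponds to unknown intensities, can remove false maxima [6]. It does so for univariate Gaussian location mixtures [7] and for extended totally positive kernels [8]. False optima with free weights are known for particular models, such as ReLU networks [9]. We know of no earlier obstruction that covers all analytic responses. The closest result in spirit is Mairhuber's theorem [10], which excludes Chebyshev systems of two or more functions on planar regions.

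The contributions are as follows.

1. For $K\ge K_0$ planar sources, every finite array with positive analytic responses is ambiguous or has false local maxima (Theorem 2). The constant $K_0$ does not depend on the number of sensors.
2. For the model of [1] in two or three dimensions and $K\ge5$, almost every array of at least $K(N+1)$ sensors has configurations with $2^{\lfloor K/5\rfloor}-1$ false local maxima (Theorem 1).
3. These local maxima survive small perturbations of the sources and the data. The barrier around them can exceed their own misfit by any prescribed factor.

Throughout, the number of fitted sources equals the true number. Section II states the problem and Section III describes the profit function. Section IV proves the theorems, Section V gives two examples, and Section VI concludes.

## II. Problem Statement

Let $\Omega\subset\mathbb R^N$ be open and nonempty. A configuration $\theta=(A_k,y_k)_{k=1}^K$ consists of intensities $A_k>0$ and distinct locations $y_k\in\Omega$. The configurations form an open set $\Theta_K\subset\mathbb R^{K(N+1)}$. Put $\mu_\theta=\sum_kA_k\delta_{y_k}$. Two configurations are *different* if their measures differ.

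Sensor $i\in\{1,\dots,n\}$ records a Poisson count with mean
$$\lambda_i(\theta)=\sum_{k=1}^KA_kg_i(y_k)+w_i. \tag{1}$$

**Assumption 1.** The responses $g_i$ are known, positive and real-analytic on $\Omega$. The backgrounds $w_i\ge0$ and the number $K$ are known.

The model of [1], with sensors at $x_i\notin\Omega$ and $\alpha\ge0$, is
$$g_i(y)=g(x_i-y),\qquad g(x)=e^{-\alpha\|x\|}/\|x\|^2. \tag{2}$$
Assumption 1 also allows unequal gains, sensors above the plane of the sources, and analytic directional or shielding factors.

**Assumption 2.** The readings are noise free: $s=\lambda(\theta^*)$ for a true configuration $\theta^*$.

The array is *ambiguous* if two different configurations in $\Theta_K$ have the same means. By invariance of domain, this always happens when $n<K(N+1)$.

**Problem 1.** Can the array be chosen so that, for every $\theta^*$, the only local maxima of the likelihood are the relabellings of $\theta^*$?

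## III. The Profit Function and Its Gradient Ascent Maximization

Up to a constant, the log-likelihood is the profit function
$$J(\theta)=\sum_{i=1}^n\big(s_i\log\lambda_i(\theta)-\lambda_i(\theta)\big).$$
Write $\Delta(\theta)=J(\theta^*)-J(\theta)\ge0$. For $M\ge1$, we say that $J$ has an *$M$-deep false maximum* in a compact set $B\subset\Theta_K$ if $B$ contains no relabelling of $\theta^*$ and
$$\min_{\partial B}\Delta>M\Delta(\theta^\circ)\quad\text{for some }\theta^\circ\in\operatorname{int}B. \tag{3}$$
Then $J$ has a local maximum inside $B$. Gradient ascent with small steps, started near $\theta^\circ$, never leaves $B$. Condition (3) is open in $\theta^*$, and the inequality $J(\theta^\circ)>\max_{\partial B}J$ survives small perturbations of $s$.

We need a version of (3) in which some readings are fitted exactly. Let $E\subset V$ be finite-dimensional spaces of analytic functions. Choose a basis $(f_i)$ of $V$ that extends a basis of $E$. The *residual* is
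$$R(\theta)=\Big(\int f_i\,d(\mu_\theta-\mu_{\theta^*})\Big)_i=(R'(\theta),R''(\theta)),$$
where $R'$ collects the components from $E$.

A $C^1$ map $(R',R'')$ has an *$M$-trap* on a compact set $B$ if, for some $\theta^\circ\in\operatorname{int}B$,

- (T1) $R'(\theta^\circ)=0$ and $dR'(\theta^\circ)$ is onto;
- (T2) $\|R''(\theta)\|>M\|R''(\theta^\circ)\|$ at every $\theta\in\partial B$ with $R'(\theta)=0$.

The pair $(V,E)$ is *$k$-trapping* if, for every $M$, the residual of some $\theta^*\in\Theta_k$ has an $M$-trap on a set containing no relabelling of $\theta^*$. This does not depend on the basis. We call $V$ $k$-trapping if $(V,0)$ is.

If $(V,V)$ is $k$-trapping, so is $(V,E)$ for every $E$. This is the case when two different configurations agree on $V$ and the Jacobian of $R$ is nonsingular at one of them.

**Lemma 1.** *Let $R$ have an $M$-trap on $B$, and let $R_\varepsilon\to R$ in $C^1$ near $B$. The following hold for small $\varepsilon$.*

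*(a) $R_\varepsilon$ has an $M$-trap on $B$.*

*(b) Let $\Lambda_\varepsilon$ be diagonal matrices whose diagonal entries tend to infinity, and let $S_\varepsilon\to0$ uniformly on $B$. Then $(\Lambda_\varepsilon R'_\varepsilon,R''_\varepsilon,S_\varepsilon)$, with no exactly fitted part, has an $M$-trap on $B$.*

*Proof.* By (T1) and the implicit function theorem, there are $\theta_\varepsilon\to\theta^\circ$ with $R'_\varepsilon(\theta_\varepsilon)=0$ and $dR'_\varepsilon(\theta_\varepsilon)$ onto. Use these as interior points. If either claim failed along a sequence, there would be points of $\partial B$ at which $R'_\varepsilon\to0$ and $\|R''_\varepsilon\|\le M\|R''(\theta^\circ)\|+o(1)$. A limit point would contradict (T2). ∎

**Lemma 2.** *Suppose the $g_i$ are bounded above and below by positive constants, and let $V$ be their span. There is $c>0$ with the following property. For large $M$, every $M$-trap for $(V,0)$ that excludes the relabellings of $\theta^*$ gives a $cM^2$-deep false maximum of $J$, after a common rescaling of the intensities.*

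*Proof.* Changing $M$ by a fixed factor, we may measure the residual by $\rho(\theta)=\|\lambda(\theta)-s\|$. Rescale so that the true intensities sum to one. Then $s$ lies in a fixed compact subset of $(0,\infty)^n$, and $\|s-w\|\le C$ for a fixed $C$.

Put $\delta=\rho(\theta^\circ)$. As the intensities of $\theta^\circ$ are scaled down to zero, the configuration crosses $\partial B$ while $\rho\le\max(\delta,C)$. Hence $M\delta<C$.

As a function of $\lambda$, $\Delta$ is convex, with minimum zero and Hessian $\operatorname{diag}(1/s_i)$ at $s$. So there are fixed $c_1,c_2>0$ and $\rho_0\in(0,C]$ such that $\Delta\ge c_1\min(\rho,\rho_0)^2$ everywhere, and $\Delta\le c_2\rho^2$ when $\rho\le\rho_0$. For large $M$ we have $\delta<\rho_0$. On $\partial B$ we have $\min(\rho,\rho_0)>(\rho_0/C)M\delta$. The claim follows. ∎

## IV. The Main Result

### A. Three reductions

A set $Y$ of $r$ points is *poised* for $V$ if the map $f\mapsto(f(y),\nabla f(y))_{y\in Y}$ sends $V$ onto $\mathbb R^{r(N+1)}$. For any $Y$, denote the kernel of this map by $V_Y$.

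Small adjustments of strong sources at $Y$ absorb part of the residual, so weak sources are seen only through $V_Y$. In algebraic geometry, the passage from $V$ to $V_Y$ is called tangential projection [11].

**Lemma 3.** *If $Y$ is poised for $V$ and $(V_Y,E_Y)$ is $k$-trapping with sources outside $Y$, then $(V,E)$ is $(k+r)$-trapping.*

*Proof.* Choose a complement $H$ of $V_Y$ such that $E=(E\cap H)\oplus E_Y$, and choose bases accordingly. Take an $M$-trap for $(V_Y,E_Y)$ with data $B,\theta^\circ,\theta^*$. Let $\varphi_0$ consist of unit sources at $Y$. Let $\tau\theta$ denote $\theta$ with its intensities multiplied by $\tau$.

Use the true configuration $(\varphi_0,\tau\theta^*)$ and the trial configurations $(\varphi_0+\tau\psi,\tau\theta)$. As $\tau\to0$, the residual divided by $\tau$ converges in $C^1$ on compact sets to
$$(\psi,\theta)\mapsto\big(L\psi+R_H(\theta),\;R_{V_Y}(\theta)\big). \tag{4}$$
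The matrix $L$ is invertible because $Y$ is poised.

Choose $\psi^\circ$ so that the first component vanishes at $(\psi^\circ,\theta^\circ)$. Choose a closed ball $B_0$ about $\psi^\circ$ so large that this component has norm greater than $M\|R''_{V_Y}(\theta^\circ)\|$ on $\partial B_0\times B$. Then (4) has an $M$-trap on $B_0\times B$. Apply Lemma 1(a). ∎

Fix analytic coordinates centred at a point, and positive integer *weights* $a_1,\dots,a_N$. The *degree* of $y^\beta$, and of $\partial^\beta$, is $\sum a_j\beta_j$. Write $\varepsilon\cdot y=(\varepsilon^{a_j}y_j)_j$.

The *initial space* $W$ of $V$ is spanned by the lowest-degree parts of the Taylor series of the elements of $V$. Subscripts such as $W_d$ and $W_{\le d}$ restrict the degree. The next lemma is a weighted form of the principle that the likelihood of a small cluster matches moments in order of degree [12], [13].

**Lemma 4.** *If $(W_{\le d},W_{<d})$ is $k$-trapping, then $V$ is $k$-trapping in every neighbourhood of the origin.*

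*Proof.* Take a basis $f_i$ of $V$ whose lowest parts $p_i$, of degrees $d_i$, form a basis of $W$. Then $f_i^\varepsilon(y)=\varepsilon^{-d_i}f_i(\varepsilon\cdot y)$ tends to $p_i$ in $C^1$ on compact sets. Move each true and trial source from $y$ to $\varepsilon\cdot y$. The residual of $f_i$ becomes $\varepsilon^{d_i}$ times that of $f_i^\varepsilon$ at the unmoved sources. Divide by $\varepsilon^d$ and apply Lemma 1(b). ∎

For a space $U$ of polynomials, let $\operatorname{top}U$ be the span of the highest-degree parts of its elements.

**Lemma 5.** *Let $U$ consist of polynomials of degree at most $d$. Let $Y$ be a poised set of $r$ points, and put $T=\operatorname{top}(U_Y)$. If $(T,T_{<d})$ is $k$-trapping with sources away from the origin, then $(U,U_{<d})$ is $(k+r)$-trapping. Its sources also avoid the origin if $0\notin Y$. The same implication holds from $(T,T)$ to $(U,U)$.*

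*Proof.* Take a basis $f_i$ of $U_Y$ whose highest parts, of degrees $d_i$, form a basis of $T$. The functions $\varepsilon^{d_i}f_i(\varepsilon^{-1}\cdot y)$ converge to these parts, so Lemma 1(a) gives traps for them. The factors $\varepsilon^{d_i}$ are irrelevant in $R'$, and they are all equal in $R''$. Thus $U_Y$ has the corresponding traps, with sources far from $Y$. Apply Lemma 3. ∎

### B. Five sources

Use coordinates $(t,u)$ with weights $(5,7)$ if $N=2$, and $(t,u,z)$ with weights $(5,7,14)$ if $N=3$. Let $Z$ be the space of polynomials of degree at most 26. Its monomials are
$$t^i\ (i\le5),\quad t^iu\ (i\le3),\quad t^iu^2\ (i\le2),\quad t^iu^3\ (i\le1),$$
together with $z,zt,zu,zt^2,ztu$ if $N=3$. Hence $\dim Z=5(N+1)$.

**Lemma 6.** *There are two different five-source configurations that agree on $Z$, with nonsingular Jacobian at both.*

*Proof.* Let $Y$ consist of the four points $t=\pm1$, $u=\pm1$, $z=0$. Put $X_1=t^2-1$ and $X_2=u^2-1$. The twelve products of $\{1,t,u,tu\}$ with $\{1,X_1,X_2\}$ lie in $Z$. They interpolate arbitrary values and $(t,u)$-gradients on $Y$. The functions $z,zt,zu,ztu$ interpolate the $z$-derivatives. So $Y$ is poised, and a dimension count gives
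$$Z_Y=X_1\cdot\operatorname{span}\{X_1,\ tX_1,\ X_2,\ z\},$$
where $z$ is omitted if $N=2$.

For one source with $X_1\ne0$, these readings determine $t$, $A$, $u^2$ and $z$ smoothly. Thus unit sources at $(t,u,z)=(0,2,0)$ and $(0,-2,0)$ agree on $Z_Y$, with nonsingular Jacobians. The map (4) therefore has two nondegenerate zeros, which persist for small $\tau$. ∎

**Theorem 1.** *Let $N\in\{2,3\}$, $K\ge5$ and $n\ge K(N+1)$, with responses (2). For almost every placement of the first $K(N+1)$ sensors, the following holds wherever the other sensors are placed. For every open region $\Omega$ free of sensors and every $M$, there is a nonempty open set of true configurations for which $J$ has at least $2^{\lfloor K/5\rfloor}-1$ different $M$-deep false maxima.*

*Proof.* Shrink $\Omega$ so that Lemma 2 applies. Write $K=5q+r$ with $0\le r<5$. Take distinct base points $c_1,\dots,c_{q+r}$. Use the weights above at the first $q$ points, and weight 26 for every coordinate at the others. Consider the condition
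$$\text{the }K(N+1)\text{ vectors }\big(\partial^\beta g_i(c_l)\big)_i,\ \ \deg\partial^\beta\le26,\ \text{ are independent.} \tag{5}$$

*Condition (5) holds generically.* We claim that the functions $x\mapsto\partial^\beta g(x-c_l)$ are linearly independent. Otherwise $Q(\partial)g$ would be bounded near 0 for some polynomial $Q\ne0$, of order $m$ say. Its most singular term is $Q_m(\partial)\|x\|^{-2}$, where $Q_m$ is the leading form of $Q$. That term must vanish identically.

Write $Q_m(x)=\|x\|^{2j}\tilde Q(x)$ with $\tilde Q$ not divisible by $\|x\|^2$. Since $\nabla^2\|x\|^{-p}=p(p+2-N)\|x\|^{-p-2}$ and $N\le3$, we get $\tilde Q(\partial)\|x\|^{-2-2j}=0$. But the numerator of this rational function is a nonzero multiple of $\tilde Q(x)$ modulo $\|x\|^2$. This contradiction proves the claim.

For fixed base points, the determinant in (5) formed from the first $K(N+1)$ sensors is therefore a nonzero analytic function of their positions. It is nonzero for almost every placement. For each such placement it is also a nonzero analytic function of the base points, on a connected domain. So (5) holds for some base points in $\Omega$.

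*Condition (5) gives the false maxima.* By (5), the span of the responses has a basis consisting of functions $f_{l\beta}$ and some further functions. Through degree 26, the Taylor series of $f_{l\beta}$ is $y^\beta$ at $c_l$ and zero at the other base points. The series of the further functions vanish through degree 26 at all base points.

Put five sources at positions $c_l+\varepsilon\cdot y$ for each $l\le q$, and one for each $l>q$. After division by $\varepsilon^{53/2}$, the residual has the form in Lemma 1(b), with $R''$ empty. The limit $R'$ is the product of $q$ residuals for $Z$ and $r$ one-source residuals for the affine functions.

In each five-source cluster, take one configuration from Lemma 6 as the truth. Then $R'$ has $2^q$ different nondegenerate zeros, one for each choice between the two configurations in each cluster. Small balls about the $2^q-1$ false zeros are traps for every $M$. Apply Lemmas 1(b) and 2. ∎

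Theorem 1 leaves open whether a special array could escape by violating (5) everywhere. Arrays that violate it exist. For example, planar inverse-square sensors on a circle have responses that are harmonic up to a common factor. The rest of this section treats all planar arrays.

### C. Unambiguous planar arrays

Let $\Omega$ be a disc, and let $V$ be the span of the responses. Let $\mathbb F$ be the field of quotients of analytic functions on $\Omega$. The *rank* of a space $S$ of functions is the dimension over $\mathbb F$ of the span of the vectors $(f,f_t,f_u)$, $f\in S$. It equals the rank of evaluation of value and gradient at a generic point. It is at least $\min(2,\dim S)$.

**Lemma 7.** *If the array is not ambiguous for $K$ sources, then $V$ has dimension at least $2K$ on every arc, and*
$$\dim V\ge4K-\log_2K-2.$$

*Proof.* The first claim is invariance of domain for $K$ sources on the arc.

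For the second, consider the space of unordered sets of $2K$ distinct points of $\Omega$. Let $\mathcal E$ be the rank $2K$ bundle over it whose fibre consists of the signed measures on those points. Let $\nu\le\log_2K+1$ be the number of ones in the binary expansion of $K$. Cohen and Handel [14] proved that the dual Stiefel–Whitney class $\bar w_{2K-\nu}(\mathcal E)$ is nonzero; see also the planar case of [15, Theorem 2.13].

Let $x$ be the first Stiefel–Whitney class of the tautological line bundle on the projectivization of $\mathcal E$. The class $x^{2K-1+j}$ pushes forward to $\bar w_j(\mathcal E)$, so $x^{4K-\nu-1}\ne0$. Hence every continuous odd map from the sphere bundle of $\mathcal E$ to $\mathbb R^{4K-\nu-1}$ has a zero.

Following the constraint method of [16], let $\chi(\sigma)$ be the $(K+1)$-st largest mass of $\sigma^+$ minus that of $\sigma^-$, counting missing masses as zero. The function $\chi$ is odd and continuous. At least one of its two terms is zero. So $\chi(\sigma)=0$ forces each of $\sigma^\pm$ to have at most $K$ atoms.

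If $\dim V+1\le4K-\nu-1$, we obtain such a $\sigma\ne0$ that annihilates $V$. Add the same positive masses to $\sigma^+$ and $\sigma^-$, first at atoms of the one with more atoms and then at new points. This gives two different configurations of exactly $K$ sources with equal means, a contradiction. ∎

The next lemma is an analytic version of Terracini's argument on defective surfaces; compare [11].

**Lemma 8.** *Suppose the array is not ambiguous for $K$ sources. Let $V'\subset V$ have codimension $c<K$ and dimension at least $3K+2$. Then some set of $K$ points is poised for $V'$.*

*Proof.* Suppose the largest poised sets have $r<K$ points. For each such $Y$, the space $V'_Y$ has rank exactly 2, and so determines a plane in $\mathbb F^3$.

If two such sets differ in one point, their kernels share a subspace of dimension at least 2. Their planes then agree. Any two such sets can be changed into a common generic set one point at a time, through poised sets. So all of them give the same plane $\Pi$.

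Let $S=\{f\in V':(f,f_t,f_u)\in\Pi\}$. It contains all these kernels. Choose the points of $Y$ generically in turn. Each imposes at least two new conditions on $S$, because the remaining subspace has dimension at least 2. Hence
$$\dim S\ge\dim V'_Y+2r=\dim V'-r.$$
The elements of $S$ satisfy one nontrivial linear first-order equation. On a generic characteristic arc of this equation, $S$ has dimension at most one. On that arc $V$ has dimension at most $1+r+c<2K$, contrary to Lemma 7. ∎

### D. Initial spaces in the plane

Write $\xi,\eta$ for the symbols of $\partial_t,\partial_u$, and $(a,b)$ for the weights of $(t,u)$. We shall meet the following six symbols $P$:
$$\begin{array}{ll}
\xi\eta,\quad \xi^2+\eta^2, & (a,b)=(1,1);\\[2pt]
\xi^b-\eta^a, & (a,b)=(1,2),\ (1,3),\ (2,3);\\[2pt]
\xi^3-\xi\eta, & (a,b)=(1,2).
\end{array} \tag{6}$$
Let $H_d$ be the space of homogeneous polynomials of degree $d$ annihilated by $P(\partial)$. Let $d\ge2$. For the first two symbols, $H_d$ is spanned by $t^d,u^d$, or by the real and imaginary parts of $(t+\mathrm iu)^d$. For the next three it is spanned by
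$$p_d=\sum_{ai+bj=d}\frac{t^iu^j}{i!\,j!}.$$
For the last it is spanned by $p_d$ and, when $d$ is even, $u^{d/2}$.

**Lemma 9.** *For every $d_0$ there is $D$ with the following property. Let $P$ be a symbol in (6), and let $W$ be a graded space of polynomials with $W_d=H_d$ for $d_0\le d\le D$. Then $(W_{\le d},W_{<d})$ is $k$-trapping for some $d,k\le D$.*

*Proof.* We may take $d_0$ large. The degrees and the number of steps used below are bounded in terms of $d_0$ alone. So we may assume that $W_d=H_d$ for all $d\ge d_0$.

*Step 1: a graded space $S\subset\bigoplus_{d\ge d_0}H_d$ of dimension at least 3 has rank 3, unless it is spanned by powers of one variable.*

Suppose the rank is 2. Take independent homogeneous $f_1,f_2,f_3\in S$ of degrees $d_1\le d_2\le d_3$. Since $\dim H_d\le2$, we have $d_1<d_3$. The gradients of $\log(f_2/f_1)$ and $\log(f_3/f_1)$ are proportional. By Euler's identity, their ratio is $\kappa=(d_2-d_1)/(d_3-d_1)$. Thus, locally,
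$$\log f_2=(1-\kappa)\log f_1+\kappa\log f_3+\text{const}. \tag{7}$$
Independence gives $0<\kappa<1$. So the multiplicity in $f_i$ of any complex irreducible factor is an affine function of $d_i$. If it takes only the values 0 and 1, it is constant.

For $\xi^2+\eta^2$, each $f_i$ has $d_i$ distinct linear factors, which is a contradiction. For $\xi\eta$, the same argument applied to the factors other than $t,u$ shows that all $f_i$ are monomials. By (7) they are powers of the same variable.

For the other symbols, the multiplicity of $u$ in $f_i$ is 0 or 1, unless $f_i$ is a multiple of $u^{d_i/2}$. So either all $f_i$ are powers of $u$, or they share one multiplicity $j$. In the second case, up to a constant,
$$f_i=t^{n_i}u^j\Big(1+\tfrac{j!}{(j+a)!}\,n_i(n_i-1)\cdots(n_i-b+1)\,\frac{u^a}{t^b}+\cdots\Big),$$
where $n_i=(d_i-bj)/a$. By (7), the displayed coefficient is affine in $n_i$. It is in fact strictly convex, a contradiction.

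*Step 2: strong sources remove the irregular low degrees.*

Put $W^0=W$ and $W^{r+1}=\operatorname{top}(W^r_{\{y\}})\subset W^r$, with a generic point $y\neq0$ at each step. For every $d$,
$$\dim W^{r+1}_{\le d}=\dim W^r_{\le d}-\operatorname{rank}W^r_{\le d}.$$
Let $m$ be the lowest degree present in $W^r$. Let $m'\ge d_0$ be least such that $W^r_d=H_d$ for all $d>m'$. Each step lowers the dimension of the lowest level and, by Step 1, raises $m'$ by at most 3. After boundedly many steps, $m\ge d_0$. From then on there are two possibilities.

- Every truncation $W^r_{\le d}$ of dimension at least 3 has rank 3. The step removes the three lowest dimensions. So $m$ increases, and either $m'$ is unchanged or afterwards $m'\le m$.
- Some such truncation consists of powers of one variable. The two lowest powers are removed, so $m$ increases by at least 2. The space $W^r_{\le m'+1}$ has rank 3 by Step 1, so $m'$ increases by at most 1.

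After boundedly many steps, therefore, $m'\le m$. All levels above the lowest are then full, and only the first possibility occurs afterwards. For $\xi\eta$ and $\xi^2+\eta^2$, at most three further steps make $m$ odd and the lowest level one-dimensional.

*Step 3: one source is trapped in what remains.*

A *ray* is a curve $\{\rho\cdot y:\rho>0\}$ with $y\ne0$. Suppose a truncation $T=W^r_{\le d}$ has a homogeneous basis $f_1,f_2,f_3$ with $\deg f_1\ne\deg f_3$. Call a ray *good* if $f_2=0$, $\nabla f_2\ne0$ and $f_1f_3\ne0$ on it.

Along a good ray, $(A,\rho)\mapsto(Af_1,Af_3)$ is a diffeomorphism onto an open quadrant, and the full one-source Jacobian is nonsingular. So two good rays with the same quadrant make $(T,T)$ 1-trapping. Five good rays always suffice.

For $\xi\eta$, let $f_1$ span the lowest level. Take $f_2=t^{m+1}-cu^{m+1}$ and $f_3=u^{m+1}$, with generic $c>0$. There are four good rays, all with $f_3>0$, so two share a quadrant.

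For $\xi^2+\eta^2$, choose $f_1$ in the same way. Take $f_3+\mathrm if_2=c(t+\mathrm iu)^{m+1}$, with generic complex $c$. There are $2m+2$ good rays.

For $\xi^b-\eta^a$, take $(f_1,f_2,f_3)=(p_m,p_{m+1},p_{m+2})$. Put $u=\sigma=\pm1$ and $t=v(m/b)^{-a/b}$. Let $m\to\infty$ within a residue class modulo $b$. After multiplication by nonzero constants, each of these $p_d$ converges locally uniformly in complex $v$ to
$$\sum_{l\ge0}\frac{\sigma^{al}\,v^{\nu+bl}}{(\nu+bl)!},\qquad 0\le\nu<b,\quad a\nu\equiv d\pmod b.$$
Indeed, if $j=(d-a\nu)/b$, the additional factor in term $l\le j/a$ is $(m/b)^{-al}j!/(j-al)!$. It tends to 1 and is at most $2^{al}$.

For $b=2$ and $\sigma=-1$, the limits are $\cos v$ and $\sin v$. For $b=3$ and $\sigma=1$, they are
$$\tfrac13\Big(e^v+2e^{-v/2}\cos\big(\tfrac{\sqrt3}{2}v-\tfrac{2\pi\nu}{3}\big)\Big),\qquad \nu=0,1,2.$$
In both cases the middle limit has infinitely many simple real zeros at which the other two limits are nonzero. So there are five good rays for large $m$.

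For $\xi^3-\xi\eta$, suppose first that the lowest level is full. Let $2j$ be the even member of $\{m,m+1\}$, and let $j'$ be the odd one. Take $(f_1,f_2,f_3)=(p_{j'},p_{2j},u^j)$. The sine and cosine limits give five good rays.

Otherwise $m$ is even, and the lowest level is spanned by one polynomial $f_1=cp_m+c'u^{m/2}$. Take
$$T=W^r_{\le m+2}=\operatorname{span}\{f_1,\ p_{m+1},\ p_{m+2},\ u^{m/2+1}\}.$$
On the line $u=-1$, the polynomial $p_{m+1}$ has simple zeros near $v=\pi$ and $v=2\pi$. At these, $p_m$ has opposite signs. So $f_1\ne0$ at one of them, say at $t=t_0$. Unit sources at $(\pm t_0,-1)$ agree on $T$, because the other three basis functions are even in $t$. As before, the Jacobian for $f_1,p_{m+1},u^{m/2+1}$ is nonsingular there. Hence $(T,T_{<m+2})$ is 1-trapping.

In every case, some $T=W^r_{\le d}$ has rank 3, and $(T,T_{<d})$ is 1-trapping away from the origin. Each earlier space $W^j_{\le d}$ contains $T$, so its generic point is poised. Applying Lemma 5 $r$ times proves the claim with $k=r+1$. ∎

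**Lemma 10.** *There is an absolute integer $C$ with the following property. Suppose $V$ has dimension greater than $C$ on every arc. Then, for some point, analytic coordinates and weights, its initial space $W$ has a $k$-trapping pair $(W_{\le d},W_{<d})$ with $d,k\le C$.*

*Proof.* Let $F$ be the vector of a basis of $V$. For given coordinates and weights, work at a generic point, where the span of the derivatives of $F$ of degree at most $d$ has maximal dimension for every $d$. Let $I_d$ consist of the forms $Q(\xi,\eta)$ of degree $d$ for which $Q(\partial)F$ lies in the span of the derivatives of lower degree at that point.

By linear algebra, $W_d$ is the common kernel of $I_d$ among the forms of degree $d$. By constant rank, each such relation extends to a neighbourhood and can be differentiated. Hence $I=\bigoplus I_d$ is an ideal.

Begin with weights $(1,1)$, and put $h(j)=\dim W_j=j+1-\dim I_j$. If $h(j)=0$, then $\dim V\le j(j+1)/2$. Taking $C$ large, we may assume that $h\ge1$ in the bounded range of degrees used below.

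We use a standard fact about binary forms. If $I_j\ne0$, then $h(j+1)\le h(j)$. Equality forces $I_j$ and $I_{j+1}$ to consist of all multiples of one form of degree $h(j)$.

To see this, dehomogenize $I_j$ to a space $S\subset\mathbb R[\xi]$ of dimension $p$. Then $\dim(S+\xi S)\ge p+1$. If equality holds, requiring $\xi f\in S$ imposes one condition on $f\in S$. Iterating gives $f\ne0$ with $f,\xi f,\dots,\xi^{p-1}f\in S$, as required.

*Case 1: $h(4)\ge4$.* Then $I_j=0$ for $j\le3$, and $\dim I_4\le1$. In generic linear coordinates, every nonzero element of $I_4$ involves $\eta^4$, and $\xi^5\notin I_5$. So the fifteen derivatives corresponding to the monomials of $Z$ are independent. With weights $(5,7)$ we get $W_{\le26}=Z$, and Lemma 6 applies.

Otherwise $h$ is nonincreasing from $j=4$ on, with values in $\{1,2,3\}$. It drops at most twice, so it is constant on one of any three consecutive intervals. We can therefore find an interval $[m,m_1]$, with $m\ge4$, on which $h$ has a constant value $e$. Here $m_1$ may exceed any function of $m$ fixed in advance, and both are absolutely bounded. On this interval, $I_j$ consists of the multiples of one form $P$ of degree $e$. If $e=3$, this also holds for $j=4,5$.

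*Case 2: $e=2$ and $P$ has distinct roots at some generic point.* A linear change of coordinates makes $P$ equal to $\xi\eta$ or $\xi^2+\eta^2$. Apply Lemma 9.

*Case 3: $e=3$ and $P$ is not a cube at some generic point.* Then $P$ has a simple real factor. So we may take $P=\xi(\eta^2+c\xi\eta+c'\xi^2)$. Also $I_2=0$, and $I_3$ is either zero or spanned by $P$.

Change to weights $(6,7)$, which refine total degree through order five. The highest term of $P$ is now $\xi\eta^2$. In each order where $I_j\neq0$, the new initial space is therefore spanned by the monomials not divisible by $tu^2$.

If $I_3\ne0$, then
$$U=W_{\le21}=\operatorname{span}\{1,t,t^2,t^3,u,tu,t^2u,u^2,u^3\}.$$
The set $Y=\{(\pm1,0)\}$ is poised, and $U_Y=u\cdot\operatorname{span}\{t^2-1,u,u^2\}$. Unit sources at $(\pm1,1)$ agree on $U_Y$, with nonsingular Jacobian. By Lemma 3, $(U,U)$ is 3-trapping.

If $I_3=0$, then $U=W_{\le31}$ is spanned by the twelve monomials $t^iu^l$ with $i+2l\le5$, together with $u^3,t^4u,u^4$. Take
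$$Y=\{(-1,0),(0,0),(1,0),(2,1)\}.$$
A combination of the twelve monomials that vanishes with its gradient at the first three points has the form $u\big(c_1(t^3-t)+c_2u+c_3tu\big)$. The fourth point forces $c_1=c_2=c_3=0$.

So $Y$ is poised, and with weights $(1,2)$ we have $\operatorname{top}(U_Y)=\operatorname{span}\{u^3,t^4u,u^4\}$. Again unit sources at $(\pm1,1)$ agree on this space, with nonsingular Jacobian. By Lemma 5, $(U,U)$ is 5-trapping.

*Case 4: $P$ is, up to a scalar, a power of a linear form at every generic point.* This form is locally the symbol of an analytic vector field. Choose coordinates in which the field is $\partial_t$, so that $P=\xi^e$ throughout a small disc.

Write $F_{il}=\partial_t^i\partial_u^lF$, and let $\mathcal D_j$ be the $\mathbb F$-span of the $F_{il}$ with $i+l\le j$. Call $F_{il}$ *standard* if $i<e$ and $m\le i+l\le m_1$. The standard vectors form a basis of $\mathcal D_{m_1}/\mathcal D_{m-1}$. Since $\xi^e\eta^m\in I$, there is an expansion in standard vectors
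$$F_{em}\equiv\sum_{i+l<e+m}c_{il}F_{il}\pmod{\mathcal D_{m-1}}. \tag{8}$$

Suppose no term of (8) has $l>m$. Let $\mathcal A$ be spanned by $\mathcal D_{m-1}$ and the standard vectors with $l\le m+2$. It contains $\mathcal D_{m+2}$, and so contains $F_{el}$ for $l<m$. It also contains $F_{el}$ for $m\le l\le m+2$, by (8) and its first two $u$-derivatives. Thus $\partial_t\mathcal A\subset\mathcal A$. Then $F$ satisfies a linear differential equation in $t$ of bounded order. So $V$ has bounded dimension on a generic horizontal segment, which is impossible for large $C$.

Hence some term has $l>m$, and $e\in\{2,3\}$. For the given $e$, choose the first row below whose coefficient $c=c_{il}$ is not identically zero.

| $e$ | $(i,\,l-m)$ | weights $(a,b)$ | symbol $\tilde P$ |
|---|---|---|---|
| 2 | $(0,1)$ | $(1,2)$ | $\xi^2-c\eta$ |
| 3 | $(0,2)$ | $(2,3)$ | $\xi^3-c\eta^2$ |
| 3 | $(1,1)$ | $(1,2)$ | $\xi^3-c\xi\eta$ |
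| 3 | $(0,1)$ | $(1,3)$ | $\xi^3-c\eta$ |

From now on, $I$ and $W$ refer to these weights at a generic point. The highest-degree part of (8) gives $\eta^m\tilde P\in I$. We show that $I$ agrees with $(\tilde P)$ in a long range of degrees.

For $v\in\mathcal D_{m_1}$, let $\omega(v)$ be the largest degree of a standard vector in its expansion. Put $\omega=0$ on $\mathcal D_{m-1}$, and put $d_0=3(m+3)$. For $v\in\mathcal D_{m_1-1}$,
$$\begin{aligned}
\omega(\partial_uv)&=\omega(v)+b\quad\text{if }\omega(v)\ge bm,\\
\omega(\partial_tv)&\le\max(\omega(v)+a,\ d_0).
\end{aligned} \tag{9}$$
The first statement holds because $\partial_u$ shifts the standard vectors and $\omega\le bm$ on $\mathcal D_m$. With (8), it gives $\omega(F_{el})=ae+bl$ for $l\ge m$. For $l<m$ we have $F_{el}\in\mathcal D_{m+2}$, where $\omega<d_0$. This proves the second statement.

Let $i+l\le m_1-d_0$. Starting from the standard vector $F_{0,l+d_0}$, the second statement gives $\omega(F_{i,l+d_0})\le ai+b(l+d_0)$. The first then gives
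$$\omega(F_{il})\le\max(d_0,\ ai+bl).$$
So for $d_0\le d\le m_1-d_0$, the derivatives of degree at most $d$ span exactly $\mathcal D_{m-1}$ plus the standard vectors of degree at most $d$. For $d>d_0$ in this range, the monomials $\xi^i\eta^l$ of degree $d$ with $i<e$ therefore form a basis modulo $I_d$.

Now let $Q\in I_d$ with $d_0<d\le m_1-2d_0$. Divide $Q$ by $\tilde P$ as a polynomial in $\xi$. The remainder $Q_1$ has $\xi$-degree less than $e$ and satisfies $\eta^mQ_1\in I$. So $Q_1=0$. Thus $I_d\subset(\tilde P)_d$, and the dimensions agree.

Rescaling the coordinates makes $c=1$ at the base point. Then $\tilde P$ is one of the symbols (6), and $W_d=H_d$ throughout this range. Lemma 9 applies once $m_1$ is large enough in terms of $m$. ∎

### E. Every planar array

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, let $\Omega\subset\mathbb R^2$ be open and nonempty, and take any finite array under Assumptions 1 and 2. Then at least one of the following holds.*

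*(a) The array is ambiguous for $K$ sources in $\Omega$.*

*(b) For every $M$, there is a nonempty open set of true configurations in $\Theta_K$ for which $J$ has an $M$-deep false maximum.*

*In either case the answer to Problem 1 is negative.*

*Proof.* Shrink $\Omega$ to a disc on which Lemma 2 applies, and suppose that (a) fails. Let $C$ be as in Lemma 10, and put $c=(C+1)(C+2)/2$. Choose $K_0$ so that
$$K-\log_2K\ge c+4\quad\text{for all }K\ge K_0.$$

By Lemma 7, $V$ has dimension at least $2K>C$ on every arc. Lemma 10 gives a point $y_0$, coordinates, weights, and $d,k\le C$ such that $(W_{\le d},W_{<d})$ is $k$-trapping.

Let $V'$ consist of the elements of $V$ whose derivatives of order at most $C$ vanish at $y_0$. Its codimension is at most $c<K$. By Lemma 7, its dimension is at least $3K+2$. Lemma 8 gives a set $Y$ of $K-k$ points that is poised for $V'$, and hence for $V$. Necessarily $y_0\notin Y$.

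Every element of $V$ can be moved into $V_Y$ by subtracting an element of $V'$. So $V_Y$ and $V$ have the same Taylor polynomials of order $C$ at $y_0$, and hence the same initial space through degree $d$. By Lemma 4, $V_Y$ is $k$-trapping near $y_0$. By Lemma 3, $V$ is $K$-trapping. Lemma 2 and the openness of (3) give (b).

In case (a), the second configuration is itself a global maximum of $J$ different from the truth. ∎

**Remark 1.** The traps are properties of $\|\lambda(\theta)-s\|$ and exist for every $M$. Theorems 1 and 2 therefore also hold when $\Delta$ is replaced by any fixed positive power of any fixed norm of $\lambda(\theta)-s$. This includes weighted least squares.

## V. Examples

*Five planar sources.* Choose a base point satisfying (5). Put four equal sources at the corners $(\pm\varepsilon^5,\pm\varepsilon^7)$ of a thin rectangle, and a sufficiently weak fifth source at $(0,2\varepsilon^7)$. The false estimate has its weak source near the mirror point $(0,-2\varepsilon^7)$, and its strong sources slightly adjusted. By the proof of Theorem 1, its residual is $O(\varepsilon^{27})$. Every continuous path from it to the truth meets a residual of at least a constant times $\varepsilon^{26}$.

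*Sources on a line.* The obstruction needs two dimensions. Let $\Omega$ be an interval, with $2K$ distinct sensors (2) on the same line but outside it. Then
$$g_i(y)=\int(|\sigma|-\alpha)\,e^{-\sigma x_i}e^{\sigma y}\,d\sigma,$$
where the integral is over $\sigma>\alpha$ for sensors on the right and over $\sigma<-\alpha$ for sensors on the left.

A nontrivial combination of these densities changes sign at most $2K-1$ times. By the rule of signs for Laplace transforms [17], the corresponding combination of the $g_i$ has at most $2K-1$ zeros, counted with multiplicity. Hence $\lambda$ has nonsingular Jacobian on $\Theta_K$ and separates different configurations. At a stationary point of $J$ we then have $\lambda=s$, so that point is a relabelling of $\theta^*$. This classical zero-counting argument, also used in [8], works for every $K$.

## VI. Conclusion

The absence of false maxima for one source does not extend to many planar sources, whatever the number, placement or positive analytic response of the sensors. For almost every attenuated inverse-square array in two or three dimensions, it already fails at five sources. A method that is to succeed for all such configurations needs more than local ascent of the $K$-source likelihood from an arbitrary start.

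The results are worst-case statements. The open sets we construct involve tight clusters and very unequal intensities, and the barriers are large only relative to the misfit. Our $K_0$ is large, and we have not computed it. We do not decide whether a suitable array exists for two, three or four sources, nor whether Theorem 2 holds in $\mathbb R^3$.
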